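# Where do the surplus indices of an additive index model go?

Claude

*Autonomous unpublished manuscript*

We study the penalized least squares estimator of Ruan and Yuan (2010) when it is allowed more indices than the regression function has. The dimension is fixed, the Sobolev order is $m\ge2$, the design is random with a regular density, and the true ridge functions are not polynomials.

The surplus indices are unidentified, yet they can have a deterministic limit. For pure noise and for undersmoothed fits, over a wide range of tuning, they converge to the set of directions maximizing the Rényi entropy of order $1/(2m)$ of the projected predictor. For elliptical designs, these are the first principal component directions.

At the rate-optimal tuning, the estimator keeps every component with probability tending to one. The number of surplus indices that stay away from the entropy maximizers is then bounded independently of how many are fitted. All of them converge if the true indices are linearly independent, the true ridge functions have no low-degree polynomial part, and either at most $m-2$ indices are surplus or an explicit weak-signal inequality holds. In each convergent case we also find the exact asymptotic constant of the loss.

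**Keywords and phrases:** Additive index model, Degrees of freedom, Overfitting, Projection pursuit, Rényi entropy.

## 1. INTRODUCTION

An additive index model describes the mean of a response $y$, given a predictor $\mathbf x\in\mathbf R^p$, by
$$f_0(\mathbf x)=\mu_0+h_{01}(\alpha_{01}'\mathbf x)+\cdots+h_{0q}(\alpha_{0q}'\mathbf x).\tag{1}$$
Since $q$ is seldom known, Ruan and Yuan (2010) fit $M\ge q$ components by minimizing
$$\frac1n\sum_{i=1}^n\Big\{y_i-\mu-\sum_{j=1}^Mh_j(\alpha_j'\mathbf x_i)\Big\}^2+\lambda\sum_{j=1}^M\|h_j\|,\tag{2}$$
where the $\alpha_j$ are unit vectors and $\|\cdot\|$ is a Sobolev norm of order $m$. They prove that a $\lambda$ of order $n^{-2m/(2m+1)}$ gives squared error of the same, optimal, order. The penalty comes from the COSSO of Lin and Zhang (2006) and is meant to remove the $M-q$ surplus components. Their theorem, however, concerns only the fitted sum.

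Other work on this model treats estimation with a given number of terms (Hall, 1989; Chen, 1991), identifiability (Yuan, 2011) and computation (Peng, Zhu and Xie, 2026). A surplus index is a parameter that is absent from the true model. In the classical treatment of such parameters, with finite-dimensional fits, the estimate maximizes a nondegenerate random field (Davies, 1977; Johansen and Johnstone, 1990). It is also known that selection procedures favor covariates whose smoothers have more degrees of freedom (Hofner et al., 2011). We are not aware of any result giving the limit of a surplus index.

In this paper, we show that the surplus indices are governed by the design. Let $w_\alpha$ be the density of $\alpha'\mathbf x$, put $\nu=1/(2m)$, and let
$$\mathcal H(\alpha)=\frac1{1-\nu}\log\int w_\alpha^{\nu},\qquad \mathcal A^*=\arg\max_{|\alpha|=1}\mathcal H(\alpha).\tag{3}$$
Thus $\mathcal H$ is the Rényi entropy of order $\nu$. Under the conditions of Section 2.1, the surplus indices converge to $\mathcal A^*$ when $f_0$ is constant or the fit is undersmoothed (Theorem 1). At the rate-optimal tuning, all $M$ components survive and all but a bounded number of indices lie near $\mathcal A^*$ (Theorem 2).

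At that tuning a surplus component has two other possible uses: it can carry a polynomial part of $f_0$, or share a true ridge function with a neighboring index. Theorem 3 gives conditions that exclude both. They cover every non-polynomial single index function fitted with $M=2$ and $m\ge3$.

Section 2 reduces (2) to a criterion involving degrees of freedom. The theorems are stated and proved in Section 3, and Section 4 gives examples. Section 5 describes what remains open.

## 2. PROFILED LEAST SQUARES CRITERION

### 2.1 Setting

Let $y_i=f_0(\mathbf x_i)+\epsilon_i$, with $p\ge2$, $m\ge2$, $M\ge1$ and $0\le q\le M$ fixed. We assume the following throughout.

- The $\epsilon_i$ are i.i.d. sub-Gaussian with mean zero and variance $\sigma^2>0$, and are independent of the design.
- The $\mathbf x_i$ are i.i.d. from a law $P$ on an open connected set $\Omega\subset[0,1]^p$. Its density is bounded, and is bounded away from zero on compact subsets of $\Omega$.
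- The unit vectors $\alpha_{0k}$ are pairwise non-parallel, and $h_{0k}$ is not a polynomial on the interval $\alpha_{0k}'\Omega$.
- The tuning is deterministic, with $n^{-m}(\log n)^{m-1/2}\ll\lambda\ll n^{-1/2}$. If $q\ge1$, then also $\lambda=O(n^{-2m/(2m+1)})$.

Ridge functions are defined on $U=[-\sqrt p,\sqrt p]$, which contains every projection. They belong to the space $\bar{\mathcal S}_m$ of order $m$ Sobolev functions with $\int_Uh=0$, normed by
$$\|h\|^2=\sum_{v<m}\Big(\int_Uh^{(v)}\Big)^2+\int_U(h^{(m)})^2 .$$
Its reproducing kernel $\kappa$ is bounded and Lipschitz.

Let $(\hat\mu,\hat\alpha_j,\hat h_j)$ be any measurable global minimizer of (2), and let $\hat f$ be the fitted function. Statements about components hold after suitable relabeling and sign changes $(\alpha,h)\mapsto(-\alpha,h(-\cdot))$. We write $P_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical measure, norm and inner product, and $C$ for constants free of $n$.

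Three scales appear:
$$K=\Big(\frac{4\sigma^2}{n\lambda^2}\Big)^{1/(2m-1)},\qquad b=\frac{\lambda K^{2m}}2,\qquad r=\frac{\sigma^2K}n=\frac{\lambda b}2=\frac{b^2}{K^{2m}}.$$
They will be the orders of the degrees of freedom, the component norms and the loss. Our assumptions give $K\to\infty$ and $K\log n/n\to0$, and $\liminf b>0$ if $q\ge1$. Finally, put
$$\rho(\alpha)=\Big(\frac{\nu^2}{\sin\pi\nu}\Big)^{1/(1-\nu)}e^{\mathcal H(\alpha)},\qquad d(\alpha,t)=2m\,\rho(\alpha)^{1-\nu}t^\nu,$$
and write $\rho_k=\rho(\alpha_{0k})$ and $\rho^*=\max\rho$. The densities $w_\alpha$ are uniformly bounded. They are $L_1$-continuous in $\alpha$, because rotations act continuously on $L_1(\mathbf R^p)$. Hence $\rho$ is positive and continuous. By calculus,
$$t-d(\alpha,t)\ge-(2m-1)\rho(\alpha),\quad\text{with equality exactly at }t=\rho(\alpha).\tag{4}$$

For $\theta=(\alpha_j,t_j)_{j\le N}$ with weights $t_j\ge0$, and for $z\in\mathbf R^n$, consider the additive smoothing spline problem
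$$\min_{\mu,h}\Big\{\Big\|z-\mu-\sum_jh_j(\alpha_j'\cdot)\Big\|_n^2+K^{-2m}\sum_j\frac{\|h_j\|^2}{t_j}\Big\}=\langle z,(I-S_\theta)z\rangle_n ,\tag{5}$$
with $0/0=0$. Its fitted vector is $S_\theta z$. If $\Pi$ is the centering matrix, then (Wahba, 1990)
$$I-S_\theta=\Pi(I+\Pi W_\theta\Pi)^{-1}\Pi,\qquad W_\theta=\frac{K^{2m}}n\sum_jt_j\big[\kappa(\alpha_j'\mathbf x_i,\alpha_j'\mathbf x_l)\big]_{i,l},$$
and the minimizing ridge functions are
$$h_j[z]=\frac{t_jK^{2m}}n\sum_i\{(I-S_\theta)z\}_i\,\kappa(\cdot,\alpha_j'\mathbf x_i).\tag{6}$$

As in the algorithms of Lin and Zhang (2006) and Ruan and Yuan (2010), write $\lambda\|h\|=r\min_t\{\|h\|^2/(b^2t)+t\}$. With $\hat t_j=\|\hat h_j\|/b$, it follows that $\hat\theta=(\hat\alpha_j,\hat t_j)_{j\le M}$ minimizes
$$F(\theta)=r^{-1}\{\langle y,(I-S_\theta)y\rangle_n-\|\epsilon\|_n^2\}+\sum_jt_j,$$
and that $\hat h_j=h_j[y]$ at $\hat\theta$. We shall express $F$ through
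$$B(\theta)=r^{-1}\langle f_0,(I-S_\theta)f_0\rangle_n,\qquad D(\theta)=K^{-1}\operatorname{tr}S_\theta .$$

### 2.2 Degrees of freedom

For a single fixed covariate, the role of $\int w^{1/(2m)}$ in the spectrum of a smoothing spline is classical (Speckman, 1985). We need a version in which indices may move and collide.

The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) implies that, with probability tending to one, every set $A$ in a fixed VC class satisfies
$$|(P_n-P)A|\le C\{(P(A)\log n/n)^{1/2}+\log n/n\}.$$
Applied to slabs, it gives
$$\eta_n:=K\sup_{|\alpha|=1}\ \sup_{\text{intervals }|J|\le1/K}|(P_n-P)(\alpha'\mathbf x\in J)|=o_p(1).$$

**Lemma 1.** *Fix $N$. If all weights are at most $T\ge1$, then $D(\theta)\le CT^\nu$, with $C$ free of $T$. Along any sequence of designs with $\eta_n\to0$, the following hold.*

*(a) If $\theta_n\to\theta$, then $\limsup D(\theta_n)\le\sum_jd(\alpha_j,t_j)$.*

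*(b) If $\theta_n$ and $\theta_n^\circ$ have the same bounded weights and their indices differ by $o(1/K)$, then $D(\theta_n)-D(\theta_n^\circ)\to0$.*

*For the random design we also have:*

*(c) If $\theta$ is fixed with pairwise non-parallel indices, then $D(\theta)\to\sum_jd(\alpha_j,t_j)$ in probability.*

*Proof.* Let $\mathcal N(u,A)$ count the singular values of $A$ exceeding $u$. Ky Fan's inequality states that
$$\mathcal N(u+v,A+A_1)\le\mathcal N(u,A)+\mathcal N(v,A_1).$$
Call a sequence $A_n$ *negligible* if $\mathcal N(u,A_n)=o(K)$ for every $u>0$. Adding a negligible sequence does not change a limit of $\mathcal N(u,\cdot)/K$ that is continuous in $u$.

With $\psi(u)=u/(1+u)$, interlacing gives $|\operatorname{tr}S_\theta-\operatorname{tr}\psi(W_\theta)|\le1$. Also
$$\operatorname{tr}\psi(W_\theta)=\int_0^\infty\frac{\mathcal N(u,W_\theta)}{(1+u)^2}\,du.\tag{7}$$
Define $X_\alpha h=K^m(h(\alpha'\mathbf x_i))_i\in(\mathbf R^n,\|\cdot\|_n)$ and $X_\theta(h_1,\dots,h_N)=\sum_jt_j^{1/2}X_{\alpha_j}h_j$. Then $W_\theta=X_\theta X_\theta^*$. For a signed measure $Q$ on $U$, let $G_Q$ be the operator on $\bar{\mathcal S}_m$ with quadratic form $K^{2m}\int h^2dQ$. Thus $X_\alpha^*X_\alpha=G_Q$ when $Q$ is the empirical law of $\alpha'\mathbf x$.

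*Step 1: a uniform bound.* Partition $U$ into cells, and require $h,\dots,h^{(m-1)}$ to vanish at all their endpoints. Taylor's formula gives, on each cell $J$,
$$\sup_J|h^{(v)}|^2\le|J|^{2m-2v-1}\int_J(h^{(m)})^2,\qquad v=0,1.\tag{8}$$
For $Q\ge0$, we follow Birman and Solomjak (1980) and choose at most $2L$ cells, each of length at most $|U|/L$ and interior mass at most $Q(U)/L$. The resulting subspace has codimension at most $CL$. On it, the form of $G_Q$ is at most $CQ(U)(K/L)^{2m}\|h\|^2$. Therefore
$$\mathcal N(u,G_Q)\le C\{1+K(Q(U)/u)^\nu\}.\tag{9}$$
This proves the first assertion. It also justifies dominated convergence in (7) below.

*Step 2: one moving index.* For bounded $w\ge0$, Weyl's law states that
$$\mathcal N(u,G_w)/K\to\pi^{-1}u^{-\nu}\int w^\nu.\tag{10}$$
To recall why, let $w$ be a step function. Up to finitely many linear constraints, the problem is a direct sum of periodic problems. A step of height $c$ on $J$ contributes the double eigenvalues $c\{K|J|/(2\pi l)\}^{2m}$, $l\ge1$, which gives (10). Approximation in $L_1$ and (9) extend it to general $w$.

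Let $Z_\delta$ be the subspace of Step 1 for $\lceil\delta K\rceil$ equal cells. Its codimension is at most $C\delta K$ for large $n$. Suppose that $\alpha_n\to\alpha$, and let $Q$ be the empirical law of $\alpha_n'\mathbf x$ minus its true law. Each subinterval of a cell has $Q$-mass at most $C_\delta\eta_n/K$ in absolute value. Integration by parts on each cell and (8) give
$$K^{2m}\Big|\int h^2dQ\Big|\le C_\delta\eta_n\|h\|^2,\qquad h\in Z_\delta.$$
As $\delta$ is arbitrary, $G_Q$ is negligible. So is $G_{w_{\alpha_n}}-G_{w_\alpha}$, by (9) applied to the positive and negative parts of $w_{\alpha_n}-w_\alpha$. Hence $X_{\alpha_n}^*X_{\alpha_n}$ obeys (10) with $w=w_\alpha$.

Since $\int_0^\infty u^{-\nu}(1+u)^{-2}du=\pi\nu/\sin\pi\nu$, formula (7) gives $D(\theta_n)\to d(\alpha,t)$ when $N=1$. For positive semidefinite matrices $W_j$,
$$\operatorname{tr}\psi\Big(\sum_jW_j\Big)=\sum_j\operatorname{tr}\Big\{W_j\Big(I+\sum_lW_l\Big)^{-1}\Big\}\le\sum_j\operatorname{tr}\psi(W_j).$$
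This proves (a).

*Step 3: colliding indices.* In every direction, each cell defining $Z_\delta$ has empirical mass at most $C_\delta/K$. For $h\in Z_\delta$, integration along the arc from $\alpha$ to $\beta$ and (8) yield
$$\|(X_\alpha-X_\beta)h\|_n\le CK^m|\alpha-\beta|\sup_{|\gamma|=1}\|h^{(1)}(\gamma'\cdot)\|_n\le C_\delta K|\alpha-\beta|\,\|h\|.$$
Thus $X_{\theta_n}-X_{\theta_n^\circ}$ is negligible. For fixed $c>1$ and $u>0$, we obtain $\mathcal N(cu,W_{\theta_n})\le\mathcal N(u,W_{\theta_n^\circ})+o(K)$. By (7) and $\psi(u)\le c\psi(u/c)$, it follows that $D(\theta_n)\le cD(\theta_n^\circ)+o(1)$. Symmetry and $c\downarrow1$ prove (b).

*Step 4: distinct indices.* The diagonal blocks of $X_\theta^*X_\theta$ were treated in Step 2. For (c), it remains to show that $X_\alpha^*X_\beta$ is negligible in probability for fixed non-parallel $\alpha$ and $\beta$. Compressing this operator to $Z_\delta$ changes it by an operator of rank at most $C\delta K$.

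The mean of the compression has bilinear form $K^{2m}\iint h(u)g(v)w_{\alpha\beta}(u,v)\,du\,dv$, where $w_{\alpha\beta}$ is the bounded joint density of the two projections. This density defines a compact operator on $L_2(U)$. By (8), the map $h\mapsto K^mh$ from $Z_\delta$ to $L_2(U)$ has norm at most $C_\delta$. So the mean has a bounded number of singular values above any fixed level.

The compression itself is an average of $n$ i.i.d. rank one operators, each of norm at most $C_\delta K$ by (8). Its deviation from the mean therefore has expected squared Hilbert–Schmidt norm at most $C_\delta K^2/n=o(K)$, and is negligible in probability. Letting $\delta\downarrow0$ proves (c). □

### 2.3 Removing the noise

**Lemma 2.** *For fixed $N$ and $T$, uniformly over $\theta$ with weights at most $T$,*
$$r^{-1}\langle\epsilon,S_\theta\epsilon\rangle_n=D(\theta)+o_p(1),$$
$$r^{-1}\langle\epsilon,(I-S_\theta)f_0\rangle_n=o_p(1)\{1+B(\theta)\},$$
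$$\max_j\|h_j[\epsilon]\|_\infty=o_p(b).$$

*Proof.* Condition on the design. Consider a continuous process on a fixed bounded Euclidean set. Suppose its values have sub-exponential norm at most $a$, and its increments have sub-exponential norm at most $aK^C$ times the distance. Chaining then bounds its expected absolute supremum by $Ca\log K$ (van der Vaart and Wellner, 1996, Theorem 2.2.4). We apply this three times.

First, the Hanson–Wright inequality bounds the sub-exponential norm of $\epsilon'A\epsilon-\sigma^2\operatorname{tr}A$ by $C\|A\|_{HS}$ (Rudelson and Vershynin, 2013). We have $\|S_\theta\|_{HS}^2\le\operatorname{tr}S_\theta\le CK$, and the resolvent identity gives
$$\|S_\theta-S_{\theta^\circ}\|_{HS}\le\|W_\theta-W_{\theta^\circ}\|_{HS}\le CK^{2m}|\theta-\theta^\circ|.$$
Taking $a=C\sqrt K$ proves the first claim, since $nr=\sigma^2K$.

Second, put $v_\theta=(I-S_\theta)f_0$, which is zero if $q=0$. If $q\ge1$, then $n\le CK^{2m+1}$, so the chaining bound applies to $\epsilon'v_\theta/(1+|v_\theta|)$ with $a=C$. Since $|v_\theta|^2\le\sigma^2KB(\theta)$, the second claim follows.

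Third, (5) gives $\|h_j[z]\|^2\le TK^{2m}\|z\|_n^2$. Thus $h_j[\epsilon](u)$ is a linear form in $\epsilon$ whose coefficient vector has length at most $CK^m/\sqrt n$. By (6), that vector is $CK^{4m}/\sqrt n$-Lipschitz in $(\theta,u)$. Take $a=CK^m/\sqrt n$, which is of order $b/\sqrt K$. □

In the remaining proofs we use the subsequence criterion for convergence in probability. We may assume that $\eta_n$ and the relevant $o_p(1)$ terms tend to zero almost surely, and that the relevant events of probability tending to one hold eventually. We then fix an outcome and pass to a further subsequence along which the bounded quantities converge. It is enough to identify every limit obtained in this way.

Let $\tilde f$, with ridge functions $\tilde h_j=h_j[f_0]$, solve (5) at $\theta=\hat\theta$ and $z=f_0$.

**Lemma 3.** *With probability tending to one, $\sum_j\hat t_j\le C$ and $B(\hat\theta)\le C$. Moreover,*
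$$F(\hat\theta)=B(\hat\theta)-D(\hat\theta)+\sum_j\hat t_j+o_p(1),\tag{11}$$
$$r^{-1}\|\hat f-f_0\|_n^2=B(\hat\theta)+D(\hat\theta)-\sum_j\hat t_j+o_p(1),\tag{12}$$
*and $\hat\alpha_k\to\alpha_{0k}$ in probability for $k\le q$. If $b$ is bounded, then with probability tending to one,*
$$\|\tilde f-f_0\|_{L_2(P)}\le CK^{-m}.\tag{13}$$

*Proof.* Put $\Delta=\hat f-f_0$, $\hat u=\sum_j\hat t_j$ and $a=\sum_k\|h_{0k}\|/b=O(1)$. Let $\theta$ consist of the $M+q$ indices of $\Delta$, each with weight $\tau$. Comparing $\hat f$ with $f_0$ in (2), and then using (5) with $z=\epsilon$, gives
$$2\hat u-2a\le r^{-1}\{2\langle\epsilon,\Delta\rangle_n-\|\Delta\|_n^2\}\le r^{-1}\langle\epsilon,S_\theta\epsilon\rangle_n+(\hat u+a)^2/\tau.$$
Multiplying all weights by $c\ge1$ multiplies $S_\theta$ by at most $c$ in the semidefinite order. By Lemmas 1 and 2, the first term on the right is therefore at most $(\tau/T)\{CT^\nu+o_p(1)\}$, simultaneously for all $\tau\ge T$. For a large fixed $T$, this is at most $\tau/4$ with probability tending to one. The choice $\tau=T+2(\hat u+a)$ now gives $\hat u\le3a+T/4$.

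Lemma 2 thus applies at $\hat\theta$. Together with $F(\hat\theta)\le2a$, it bounds $B(\hat\theta)$ and proves (11).

Differentiating (2) under a rescaling of $\hat f$ gives
$$2\langle y-\hat f,\hat f\rangle_n=\lambda\sum_j\|\hat h_j\|=2r\hat u.\tag{14}$$
Insert this and $\hat f=S_{\hat\theta}y$ into $\|\Delta\|_n^2=\langle\epsilon,\Delta\rangle_n-\langle y-\hat f,\Delta\rangle_n$. The result is
$$\|\Delta\|_n^2=\langle\epsilon,S_{\hat\theta}\epsilon\rangle_n+rB(\hat\theta)-r\hat u,$$
and (12) follows.

If $q=0$, then $\tilde f=f_0$ and nothing remains to prove. Otherwise put $g=\tilde f-f_0$. The bound on $B$ gives $\|g\|_n^2\le Cr\to0$. It also places $g$ in the class $\mathcal G$ of sums of a constant and $M+q$ ridge functions, all of norm at most $Cb$. By the entropy bound (12) of Ruan and Yuan (2010), $\mathcal G$ has a sup-norm $\delta$-net of log-cardinality at most $C(b/\delta)^{1/m}$.

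Since $b^{1/m}=o(n)$, Hoeffding's inequality gives $\sup_{\mathcal G}|(P_n-P)\min(|g|,1)|=o_p(1)$. Hence $g\to0$ in measure on compact subsets of $\Omega$.

If $b$ is bounded, then $n\asymp K^{2m+1}$ and a $K^{-m}$-net has log-cardinality at most $CK$. By Bernstein's inequality, a member $g_1$ of the net satisfies $\|g_1\|_n<\|g_1\|_{L_2(P)}/2$ with probability at most $\exp(-n\|g_1\|^2_{L_2(P)}/C)$. A union bound over the members whose norm exceeds a large multiple of $K^{-m}$ proves (13).

Finally, suppose that along a subsequence all $\hat\alpha_j$ stay away from $\pm\alpha_{0k}$. We annihilate the other ridge terms, in the manner of Diaconis and Shahshahani (1984). For each of the other $M+q-1$ indices $\beta$ in $g$, choose $v_\beta$ with
$$v_\beta'\beta=0,\qquad v_\beta'\alpha_{0k}=1,\qquad|v_\beta|=1/\sin\angle(\beta,\alpha_{0k}).\tag{15}$$
These vectors are bounded. Successive differences with steps $\delta v_\beta$ turn $-g$ into the $(M+q-1)$th difference of $h_{0k}$ with step $\delta$, evaluated at $\alpha_{0k}'\mathbf x$. This function does not depend on $n$. On any closed ball in $\Omega$ it tends to zero in measure for all small $\delta$, so it vanishes there. Hence $h_{0k}$ is locally, and thus globally, a polynomial on $\alpha_{0k}'\Omega$. This is a contradiction. □

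## 3. LIMITS OF THE SURPLUS INDICES

### 3.1 Pure noise and undersmoothing

**Theorem 1.** *In the setting of Section 2.1, suppose that $q=0$ or $\lambda=o(n^{-2m/(2m+1)})$. Then, in probability,*
$$\hat\alpha_k\to\alpha_{0k},\quad\|\hat h_k\|/b\to\rho_k\qquad(k\le q),$$
$$\operatorname{dist}(\hat\alpha_j,\mathcal A^*)\to0,\quad\|\hat h_j\|/b\to\rho^*\qquad(j>q),$$
*and*
$$r^{-1}\|\hat f-f_0\|_n^2\to(2m-1)\Big\{\sum_{k\le q}\rho_k+(M-q)\rho^*\Big\}.$$

*Proof.* Let $a_k=\lim\|h_{0k}\|/b$. Here $a_k=0$, but we allow any finite limits for later use. Put
$$V_0=\sum_{k\le q}\min_{t>0}\Big\{\frac{a_k^2}t+t-d(\alpha_{0k},t)\Big\}-(2m-1)(M-q)\rho^*.$$
Form a fixed $\theta$ as follows. Give the true indices their minimizing weights. Add $M-q$ indices close to $\mathcal A^*$, each with weight $\rho^*$, so that no two of the $M$ indices are parallel.

By (5), $B(\theta)\le\sum_{k\le q}a_k^2/t_k+o(1)$. Apply Lemmas 1(c) and 2, and then let the added indices approach $\mathcal A^*$. This gives
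$$F(\hat\theta)\le V_0+o_p(1).\tag{16}$$

Now take a subsequential limit $\hat\theta\to(\alpha_j,t_j)_j$, in which $\alpha_k=\alpha_{0k}$ for $k\le q$. By (11), (16), Lemma 1(a) and (4),
$$V_0\ge\limsup B(\hat\theta)+\sum_j\{t_j-d(\alpha_j,t_j)\}\ge-(2m-1)\sum_j\rho(\alpha_j).\tag{17}$$
When all $a_k=0$, the last expression is at least $V_0$, so equality holds throughout. Hence $\alpha_j\in\mathcal A^*$ for $j>q$, all $t_j=\rho(\alpha_j)$, and $B(\hat\theta)\to0$. Relations (11) and (16), with Lemma 1(a), then force $D(\hat\theta)\to2m\sum_j\rho(\alpha_j)$. The limit of the loss follows from (12). □

For constant $f_0$, the loss thus has exact order $\lambda^{-2/(2m-1)}n^{-2m/(2m-1)}$ in our range of $\lambda$. The exponent $-1/(2m-1)$ of $\lambda$ printed in display (10) of Ruan and Yuan (2010) should therefore read $-2/(2m-1)$.

### 3.2 Rate-optimal tuning

Suppose now that
$$\lambda n^{2m/(2m+1)}\to\lambda_0\in(0,\infty).\tag{18}$$
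Then $K\asymp n^{1/(2m+1)}$ and $b\to b_0\in(0,\infty)$, so $a_k=\|h_{0k}\|/b_0$.

Call $\xi=(\alpha_j,h_j,t_j)_{j\le M}$, with $t_j\ge0$, a *configuration* if $f_0-\sum_jh_j(\alpha_j'\cdot)$ is constant on $\Omega$. Define
$$\mathcal E(\xi)=\sum_j\Big\{\frac{\|h_j\|^2}{b_0^2t_j}+t_j-d(\alpha_j,t_j)\Big\},$$
and let $V$ be the infimum of $\mathcal E$ over configurations with pairwise non-parallel indices.

**Theorem 2.** *In the setting of Section 2.1, assume (18).*

*(a) With probability tending to one, all $M$ functions $\hat h_j$ are nonzero and no two $\hat\alpha_j$ are parallel.*

*(b) We have $\hat\alpha_k\to\alpha_{0k}$ in probability for $k\le q$, and*
$$\sum_{j>q}\{\rho^*-\rho(\hat\alpha_j)\}\le\frac1{2m-1}\sum_{k\le q}\frac{a_k^2}{\rho_k}+o_p(1).$$

*(c) The distance from $(\hat\alpha_j,\hat h_j,\hat t_j)_j$ to the set of configurations with $\mathcal E\le V$ tends to zero in probability, with ridge functions compared in the supremum norm. In any such configuration whose nonzero $h_j$ have pairwise non-parallel indices, every $j$ with $h_j=0$ has $\alpha_j\in\mathcal A^*$ and $t_j=\rho^*$.*

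*Proof.* For (b), bound $V_0$ from above by taking $t=\rho_k$ in its $k$th minimum, and use (17).

For (a), two parallel components can be merged without increasing (2). So if (a) fails, some minimizer representing $\hat f$ has a zero component. Perturbing that component gives
$$2|\langle y-\hat f,h(\alpha'\cdot)\rangle_n|\le\lambda\|h\|\quad\text{for all }\alpha\text{ and }h.$$
The residuals also sum to zero. Together with (14), this shows that any $f=\mu+\sum_jh_j(\alpha_j'\cdot)$, with any number of terms, satisfies
$$\|y-f\|_n^2-\|y-\hat f\|_n^2\ge-2\langle y-\hat f,f-\hat f\rangle_n\ge\lambda\sum_j\|\hat h_j\|-\lambda\sum_j\|h_j\|.$$
On this event, (16) therefore holds with $M$ replaced in $V_0$ by any fixed larger number. But (11), Lemma 1(a) and (4) give $F(\hat\theta)\ge-(2m-1)M\rho^*-o_p(1)$. Since $V_0\to-\infty$ as the number of terms grows, the probability of the event tends to zero.

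For (c), the $\tilde h_j$ are bounded in $\bar{\mathcal S}_m$. Along a subsequence they converge weakly and uniformly to functions $h_j$, and $\hat\theta\to(\alpha_j,t_j)_j$. By Lemma 2, $\hat h_j=\tilde h_j+h_j[\epsilon]$ has the same uniform limit. By (13), the limit $\xi$ is a configuration. Weak lower semicontinuity in (5) gives
$$\liminf B(\hat\theta)\ge\sum_j\frac{\|h_j\|^2}{b_0^2t_j}.\tag{19}$$
Hence $\liminf F(\hat\theta)\ge\mathcal E(\xi)$, by (11) and Lemma 1(a). The argument for (16) applies to every configuration with non-parallel indices and finite $\mathcal E$, and gives $F(\hat\theta)\le V+o_p(1)$. Thus $\mathcal E(\xi)\le V$.

Finally, let $\xi$ be any configuration with $\mathcal E(\xi)\le V$ whose nonzero components have non-parallel indices. Move its zero components to new non-parallel directions arbitrarily near $\mathcal A^*$, each with weight $\rho^*$. This shows that
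$$V\le\mathcal E(\xi)-\sum_{j:\,h_j=0}\{t_j-d(\alpha_j,t_j)+(2m-1)\rho^*\}.$$
Each summand is nonnegative by (4), so each is zero. □

By (b), for each $\delta>0$ there is a bound, free of $M$, on the number of indices farther than $\delta$ from $\mathcal A^*$. For every fixed $M$, this bound holds with probability tending to one.

### 3.3 Convergence at the rate-optimal tuning

Part (c) leaves open whether a surplus component carries some of the signal. Let $s=M-q\ge1$. Put $s'=s-1$ if $q=1$, and $s'=s+1$ if $q\ge2$. The following condition says that there is no polynomial part worth transferring.

**(P)** The $\alpha_{0k}$ are linearly independent. For each $k$, we have $\|h\|\ge\|h_{0k}\|$ whenever $h\in\bar{\mathcal S}_m$ and $h-h_{0k}$ is a polynomial of degree at most $s'$ on $\alpha_{0k}'\Omega$.

If $s'<m$, the norm inequality holds, for example, when $\int_Uh_{0k}^{(v)}=0$ for all $v<m$ and $h_{0k}^{(m)}=0$ outside $\alpha_{0k}'\Omega$. If $q=1$ and $M=2$, then $s'=0$. In that case (P) only selects the version of $h_{01}$ with least norm, and places no restriction on $f_0$.

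**Theorem 3.** *In the setting of Section 2.1, let $1\le q<M$, and assume (18) and (P). Suppose that either*
$$\text{(i)}\ \ M-q\le m-2,\qquad\text{or}\qquad\text{(ii)}\ \ \sum_{k\le q}\frac{a_k^2}{\rho_k}<(2m-1)\min_{k\le q}(\rho^*-\rho_k).$$
*Let $\tau_k$ be the unique positive root of $\tau^2=a_k^2+\rho_k^{1-\nu}\tau^{1+\nu}$. Then, in probability,*
$$\hat\alpha_k\to\alpha_{0k},\quad\|\hat h_k\|\to b_0\tau_k\qquad(k\le q),$$
$$\operatorname{dist}(\hat\alpha_j,\mathcal A^*)\to0,\quad\|\hat h_j\|\to b_0\rho^*,\quad\|\hat h_j\|_\infty\to0\qquad(j>q),$$
*and*
$$r^{-1}\|\hat f-f_0\|_n^2\to(2m-1)\Big\{\sum_{k\le q}\rho_k^{1-\nu}\tau_k^\nu+(M-q)\rho^*\Big\}.$$

*Proof.* Take a subsequential limit $(\alpha_j,h_j,t_j)_j$ as in the proof of Theorem 2(c), labeled so that $\alpha_k=\alpha_{0k}$ for $k\le q$. We first find disjoint nonempty sets $\mathcal I_1,\dots,\mathcal I_q$ of labels such that
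$$\sum_{j\in\mathcal I_k}h_j-h_{0k}\ \text{ is a polynomial of degree at most }s'\text{ on }\alpha_{0k}'\Omega.\tag{20}$$
Derivatives below are taken in the sense of distributions on $\Omega$.

*Case (ii).* By Theorem 2(b), no $\alpha_j$ with $j>q$ is parallel to a true index. Fix $k$. Differentiate the constant function $\sum_jh_j(\alpha_j'\cdot)-f_0$ along the $s$ vectors $v_{\alpha_j}$, $j>q$, given by (15). If $q\ge2$, differentiate once more along a vector orthogonal to the other true indices and having inner product one with $\alpha_{0k}$. Only the terms with index $\alpha_{0k}$ survive, so (20) holds with $\mathcal I_k=\{k\}$.

*Case (i).* Pass to a subsequence on which each $K\operatorname{dist}(\hat\alpha_j,\pm\alpha_{0k})$ either tends to zero or stays away from zero. Let $\mathcal I_k$ consist of the labels of the first kind, with signs chosen so that $\hat\alpha_j=\alpha_{0k}+o(1/K)$. Note that $\mathcal I_k\subset\{k,q+1,\dots,M\}$.

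Fix $k$. Differentiate $g=\tilde f-f_0$ along $v_{\hat\alpha_j}$ for each $j\in\{k,q+1,\dots,M\}\setminus\mathcal I_k$. There are $s+1-|\mathcal I_k|$ such vectors, each of length $O(K)$.

If $q\ge2$, differentiate along two more vectors, each having inner product one with $\alpha_{0k}$. Choose the first orthogonal to all $\alpha_{0l}$ with $l\ne k$, and the second orthogonal to all $\hat\alpha_l$ with $l\le q$, $l\ne k$. By linear independence, both can be taken bounded.

Let $L$ be the total number of derivatives. If $L=0$, then $q=1$ and $\mathcal I_1$ contains every label, so (20) follows from the definition of a configuration. Suppose that $L\ge1$. Every vector $v$ used satisfies $v'\hat\alpha_j=1+o(1)$ for $j\in\mathcal I_k$. The differentiated function is therefore
$$\sum_{j\in\mathcal I_k}\{1+o(1)\}\,\tilde h_j^{(L)}(\hat\alpha_j'\mathbf x)-h_{0k}^{(L)}(\alpha_{0k}'\mathbf x).$$
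It converges as a distribution to $(\sum_{j\in\mathcal I_k}h_j-h_{0k})^{(L)}(\alpha_{0k}'\mathbf x)$.

On the other hand, integration by parts and (13) show that its value at any fixed test function is $O(K^{s+1-m})$. This tends to zero by (i). Hence $\sum_{j\in\mathcal I_k}h_j-h_{0k}$ is a polynomial of degree less than $L$ on $\alpha_{0k}'\Omega$. Since $h_{0k}$ is not a polynomial there, $\mathcal I_k$ is nonempty. Thus $L\le s'+1$, which proves (20).

*Comparison of values.* Put $u_k=\sum_{j\in\mathcal I_k}t_j$, and let $\mathcal I_0$ be the set of remaining labels, so that $|\mathcal I_0|\le s$. By (19), (20), (P) and the Cauchy–Schwarz inequality,
$$\liminf B(\hat\theta)\ge B_\infty:=\sum_{k\le q}\frac{a_k^2}{u_k}+\sum_{j\in\mathcal I_0}\frac{\|h_j\|^2}{b_0^2t_j}.$$
In case (i), Lemma 1(b) lets us replace every index in $\mathcal I_k$ by $\alpha_{0k}$, after which their weights add in $W_\theta$. In case (ii), each $\mathcal I_k$ is a singleton. In both cases, Lemma 1(a) gives
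$$\limsup D(\hat\theta)\le D_\infty:=\sum_{k\le q}d(\alpha_{0k},u_k)+\sum_{j\in\mathcal I_0}d(\alpha_j,t_j).$$
Now (16), (11) and (4) imply
$$V_0\ge B_\infty-D_\infty+\sum_jt_j\ge V_0+(2m-1)(s-|\mathcal I_0|)\rho^*.$$
So equality holds throughout. Each $\mathcal I_k$, $1\le k\le q$, is a singleton, which we relabel $\{k\}$. Each $j\in\mathcal I_0$ has $h_j=0$, $\alpha_j\in\mathcal A^*$ and $t_j=\rho^*$. Each $u_k$ minimizes the strictly convex function $a_k^2/t+t-d(\alpha_{0k},t)$, so $u_k=\tau_k$.

Equality also forces $B(\hat\theta)\to B_\infty$ and $D(\hat\theta)\to D_\infty$. The limit of the loss follows from (12) and the identity $a_k^2/\tau_k-\tau_k=-\rho_k^{1-\nu}\tau_k^\nu$. □

## 4. EXAMPLES

### 4.1 Elliptical designs

Let $\mathbf x=\mathbf c+\Sigma^{1/2}\mathbf z$, with $\mathbf z$ spherically symmetric, satisfy the design assumptions. All projections have the same shape up to location and scale, so $\rho(\alpha)$ is proportional to $(\alpha'\Sigma\alpha)^{1/2}$. Thus $\mathcal A^*$ is the set of leading unit eigenvectors of $\Sigma$.

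Suppose that the leading eigenvalue is simple. In the cases covered by Theorems 1 and 3, every surplus index is then a consistent estimate, up to sign, of the first principal component of the predictors. This is so even when $y$ is independent of $\mathbf x$. Independent samples will agree on the spurious direction.

### 4.2 Uniform design on the square

Here the covariance matrix favors no direction, but the entropy does. By symmetry, take $\alpha=(\cos\phi,\sin\phi)'$ with $0\le\phi\le\pi/4$. The density $w_\alpha$ is a trapezoid, and
$$\int w_\alpha^\nu=(\cos\phi)^{1-\nu}+\frac{1-\nu}{1+\nu}\,\frac{\sin\phi}{(\cos\phi)^{\nu}}.$$
The derivative in $\phi$ is a positive multiple of $(\cos\phi-\sin\phi)(\cos\phi-\nu\sin\phi)$. Hence $\mathcal A^*$ consists of the directions of the two diagonals.

## 5. CONCLUSION

In the regimes studied here, a surplus component of (2) fits noise, and its gain is determined to first order by its degrees of freedom. These increase with the Rényi entropy of the projected design. Under Theorems 1 and 3, each surplus component approaches the entropy maximizers and adds $\{(2m-1)\rho^*+o_p(1)\}r$ to the loss. At the rate-optimal tuning, the number of nonzero fitted components tends to $M$, whatever the value of $q$. Neither a nonvanishing Sobolev norm nor agreement between samples is therefore enough to show that a fitted index is real.

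The results concern global minimizers with deterministic tuning. They do not cover cross-validation, or tuning of larger order than $n^{-2m/(2m+1)}$ when $f_0$ is not constant. We also do not know whether Theorem 3 remains true when both (i) and (ii) fail. The first such case is $M-q=m-1$, which includes cubic splines with one surplus index and a strong signal. There the proof fails only if $m$ fitted indices stay at distance of exact order $n^{-1/(2m+1)}$ from one true index.
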